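# A Short Proof of the Learning Dichotomy When Agents Observe Their Immediate Predecessor

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Bayesian agents guess, one after another, which of two equally likely states holds. Each sees the previous guess and a private signal, and the signals are i.i.d. given the state. A theorem of Lobel, Acemoglu, Dahleh and Ozdaglar says that the probability of error tends to zero when private beliefs are unbounded in both directions, and stays away from zero when they are bounded in both directions. We derive both halves from one identity and two elementary facts about affine functions. The proof applies to every equilibrium and uses no decision thresholds. It also shows that if the support of the private beliefs has endpoints $\beta$ and $1-\beta$, then the limiting error lies between $\beta/2$ and $\beta$.**

## I. Introduction

Information often travels along a chain. A person sees what one other person did, weighs it against her own evidence, and acts in view of the next. Whether such a chain ends up at the truth is a basic question of social learning.

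When the whole history of actions is public, Banerjee [2] and Bikhchandani et al. [4] showed that agents may herd on the wrong action. Smith and Sørensen [13] showed that arbitrarily strong signals prevent this. Their analysis rests on the martingale property of the public belief, which is lost when each agent sees only the last action.

Lobel, Acemoglu, Dahleh and Ozdaglar [9] study the latter model. Their main theorem is that asymptotic learning occurs with unbounded private beliefs and fails with bounded ones. They derive two decision thresholds and a pair of coupled recursions for the accuracy in each state. Learning then follows from inequalities between the two conditional belief distributions and a subsequence estimate. Failure of learning takes a separate two-step argument about a region in which the recursions stop moving.

We give a shorter proof by letting the agent look at her signal *before* she looks at her predecessor. At that point she has two sensible plans, which are to follow the signal or to copy. The chance that copying fails is an affine function of her private belief, and its value at $1/2$ is the predecessor's error probability. Each half of the theorem now comes from one fact about a nonnegative affine function on $[0,1]$:

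- It is at least its midpoint value on one half of the interval. This gives learning.
- It is nowhere more than twice its midpoint value. This gives failure of learning.

The whole proof consists of Lemma 1 and Proposition 1, and it relies on no outside result. We then use the same identity to recover the other two convergence results of [9], on symmetric signals and on the limits of the thresholds. We also treat beliefs that are bounded on one side only, a case set aside in [9], assuming that no signal reveals the state.

The dichotomy has a longer history in decentralized detection, going back to Cover [6] and to Papastavrou and Athans [11]; see [7, Theorem 4] for a statement. The idea that an agent can copy a predecessor and then improve on her is not ours. It appears in Smith and Sørensen [12], Banerjee and Fudenberg [3] and [9]. Acemoglu et al. [1] developed it into an improvement principle for general networks. Lobel and Sadler [10] used that principle to bound long-run welfare under bounded beliefs, and Kartik et al. [8] extended it to many states through a compactness argument on distributions of beliefs. Our upper bound on the limiting error is a known consequence of this line of work. Here it needs neither distributional inequalities nor compactness.

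The shortest earlier argument we know for the negative half is that of Chen [5], which covers many more networks than ours. If the likelihood ratios of signals lie in $[1/r,r]$, Chen separates agents who ignore their signals from those who do not, and shows by induction that the odds given the observed actions never exceed $r^2$. The error is therefore at least $1/(1+r^2)$. Our argument has no case distinction, reuses the identity needed for the positive half, and improves this bound to $1/(2r)$ in the present model.

The identity itself is an ordinary Bayes risk computation, equivalent to the sum of the two recursions in [9, Lemma 5]. Our contribution is to write it in a form from which both halves can be read off.

Sections II and III set up the model and the private beliefs. Section IV proves the identity, and Section V deduces the convergence results.

## II. The Model

The state $a\in\{0,1\}$ takes each value with probability $1/2$. Given $a$, the signals $s_1,s_2,\dots$ are independent with common law $F_a$. Agent $n$ sees $s_n$ and $x_{n-1}$, chooses $x_n\in\{0,1\}$, and earns 1 if $x_n=a$ and 0 otherwise.

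Agents may randomize, independently of everything else. We let $x_0$ be an independent fair coin, which gives the first agent no information.

In an *equilibrium*, each agent's strategy minimizes her error probability

$$e_n=P(x_n\neq a),$$

given the strategies of those before her. Choosing best responses in order produces an equilibrium. Unless we say otherwise, we fix an arbitrary one, with any tie-breaking rule.

*Definition 1: (Asymptotic Learning)* An equilibrium exhibits *asymptotic learning* if $e_n\to0$.

As in [9], write $Y_n=P(x_n=1\mid a=1)$ and $N_n=P(x_n=0\mid a=0)$. The coin $x_0$ and any constant action both err with probability $1/2$. Hence, for all $n\ge0$,

$$e_n=1-\frac{Y_n+N_n}{2}\le\frac12,\qquad\text{that is,}\qquad Y_n+N_n\ge1. \tag{1}$$

## III. Private Beliefs

*Definition 2: (Private Belief)* The *private belief* of agent $n$ is $p_n=P(a=1\mid s_n)$.

All private beliefs have the same law, and we write $p$ for the belief of the agent under consideration. Note that $E[p]=P(a=1)=1/2$. An agent who follows her signal alone errs with conditional probability

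$$q=\min\{p,1-p\}.$$

*Definition 3: (Bounded and Unbounded Private Beliefs)* Let $\beta$ and $1-\gamma$ be the smallest and largest points in the support of $p$. Private beliefs are *unbounded* when $\beta=\gamma=0$, and *bounded* when $\beta$ and $\gamma$ are both positive.

This agrees with [9], where the laws of $p$ in the two states have a common support. That paper assumes $\beta=\gamma$ throughout. We do not, and we set

$$m=\min\{\beta,\gamma\},\qquad M=\max\{\beta,\gamma\}.$$

Then $m\le M\le 1/2$, and $q\ge m$ almost surely.

## IV. Evolution of the Process

Someone who assigns probability $t$ to state 1 expects agent $n$ to be wrong with probability

$$w_n(t)=t\,(1-Y_n)+(1-t)(1-N_n),\qquad t\in[0,1].$$

This function is affine, and its nonnegative endpoint values add up to $2e_n$. Since $E[p]=1/2$,

$$E[w_n(p)]=w_n(1/2)=e_n\qquad\text{and}\qquad 0\le w_n\le 2e_n. \tag{2}$$

The next lemma says that each agent does exactly as well as the better of following her signal and copying.

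*Lemma 1: (Error Identity)* For every $n\ge0$,

$$e_{n+1}=E\big[\min\{q,\,w_n(p)\}\big]. \tag{3}$$

*Proof:* Condition on $s_{n+1}$, and let $p=p_{n+1}$. There are four ways to respond to $x_n$: always choose 0, always choose 1, copy it, or reverse it. Since $x_n$ and $s_{n+1}$ are independent given $a$, these responses err with probabilities

$$p,\qquad 1-p,\qquad w_n(p),\qquad 1-w_n(p).$$

Randomizing averages these numbers, so an optimal strategy attains their minimum almost surely. The last number can be dropped, because Eq. (1) gives

$$1-w_n(p)=pY_n+(1-p)N_n\ge q\,(Y_n+N_n)\ge q.$$

Taking expectations yields Eq. (3). ■

## V. Convergence Analysis

Our main result bounds the limiting error from both sides.

*Proposition 1:* In every equilibrium, the sequence $\{e_n\}$ is nonincreasing and its limit $e_\infty$ satisfies

$$\frac m2\le e_\infty\le M.$$

*Proof:* Write $z^+=\max\{z,0\}$. By Eqs. (2) and (3),

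$$e_n-e_{n+1}=E\big[(w_n(p)-q)^+\big]\ge0, \tag{4}$$

so $e_n$ decreases to a limit $e_\infty\le1/2$.

*Upper bound:* Suppose that $M<t<e_\infty$ for some $t$. The events $\{p\le t\}$ and $\{p\ge1-t\}$ both have probability at least some $\delta>0$, and $q\le t$ on both. They lie on opposite sides of $1/2$ and $w_n$ is affine, so $w_n(p)\ge w_n(1/2)\ge e_\infty$ throughout one of them. Eq. (4) then gives $e_n-e_{n+1}\ge\delta(e_\infty-t)$ for every $n$, which is impossible for a convergent sequence.

*Lower bound:* We may assume $m>0$. We show by induction that $e_n\ge m/2$, starting from $e_0=1/2$. The quantity $\frac{m}{2e_n}w_n(p)$ is at most $w_n(p)$ by the induction hypothesis, and at most $m\le q$ by Eq. (2). Hence Eq. (3) gives

$$e_{n+1}\ge\frac{m}{2e_n}\,E[w_n(p)]=\frac m2.\qquad\blacksquare$$

### A. Asymptotic Learning

The main theorem of [9], stated there as Propositions 2 and 3, follows at once.

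*Proposition 2:* In every equilibrium, $\lim_{n\to\infty}P(x_n=a)$ equals 1 if private beliefs are unbounded, and is less than 1 if they are bounded. In particular, when $\beta=\gamma$, asymptotic learning occurs if and only if private beliefs are unbounded.

*Proof:* Apply Proposition 1, with $M=0$ in the first case and $m>0$ in the second. ■

This completes the proof of the theorem. The rest of the section gives complements to it.

*Remark:* Both $p$ and $1-p$ are at most $1-m$, so in fact $w_n(p)\le2(1-m)e_n$. For $m>0$, let $r=(1-m)/m$. The same induction, applied to $w_n(p)/(2re_n)$, gives $e_n\ge1/(2r)$. This is the bound quoted in Section I.

### B. Learning under Symmetry

When $\beta=\gamma$, Proposition 1 guarantees a limiting accuracy of at least $1-\beta$. We now show that symmetric signals yield exactly this minimum in a natural equilibrium, which is Proposition 4 of [9].

*Assumption 1: (Symmetry)* The law of $p$ given $a=0$ equals the law of $1-p$ given $a=1$.

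This implies $\beta=\gamma$. In [9] the condition is printed as $G_0(r)=G_1(1-r)$ for the conditional distribution functions of $p$. That equation cannot hold literally, since its two sides move in opposite directions, and Assumption 1 is its intended meaning.

From here on we need the best responses explicitly. By Bayes' rule, agent $n+1$ gives states 1 and 0 weights proportional to

$$\begin{aligned}
pY_n\quad&\text{and}\quad(1-p)(1-N_n)&&\text{if }x_n=1,\\
p(1-Y_n)\quad&\text{and}\quad(1-p)N_n&&\text{if }x_n=0,
\end{aligned}\tag{5}$$

and she chooses a state of largest weight.

*Proposition 3:* Let Assumption 1 hold. In the equilibrium in which indifferent agents copy the action they observe, $Y_n=N_n$ for all $n$, and both converge to $1-\beta$. If $p$ has no atoms, in particular if it has a density, then every equilibrium agrees with this one almost surely.

*Proof:* We have $Y_0=N_0$. Suppose that $Y_n=N_n=1-e_n$. By Eq. (5), agent $n+1$ overturns $x_n=1$ exactly when $p<e_n$, and overturns $x_n=0$ exactly when $1-p<e_n$. This rule treats the two actions symmetrically. Moreover, the law of $(p,x_n)$ in state 0 is that of $(1-p,1-x_n)$ in state 1. Therefore $Y_{n+1}=N_{n+1}$.

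Each $w_n$ is thus the constant $e_n$, and Eq. (3) gives $e_{n+1}\ge\min\{\beta,e_n\}$. By induction, $e_n\ge\beta$ for all $n$. Proposition 1 gives $e_\infty\le\beta$, so $e_\infty=\beta$.

Finally, agent $n+1$ is indifferent only if $p\in\{e_n,1-e_n\}$. Without atoms this event is null, and uniqueness follows by induction on $n$. ■

### C. Thresholds and One-Sided Beliefs

The weights in Eq. (5) are equal at the thresholds

$$L_n=\frac{1-N_n}{1-N_n+Y_n}\qquad\text{and}\qquad U_n=\frac{N_n}{1-Y_n+N_n}.$$

Their limiting behavior, which is Proposition 1 of [9], also follows from Eq. (4). If $p=1/2$ almost surely, both thresholds equal $1/2$ whenever they are defined, so we exclude this case.

*Proposition 4:* Assume that $P(p\ne1/2)>0$. In every equilibrium,

$$\limsup_{n\to\infty}L_n\le\beta\qquad\text{and}\qquad\liminf_{n\to\infty}U_n\ge1-\gamma.$$

*Proof:* Let $c=1-2e_1$, which is positive because $e_1=E[q]<1/2$. For $n\ge1$, both denominators above are at least $Y_n+N_n-1=1-2e_n\ge c$. Also,

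$$\begin{aligned}
w_n(p)-p&=(1-N_n+Y_n)(L_n-p),\\
w_n(p)-(1-p)&=(1-Y_n+N_n)(p-U_n).
\end{aligned}$$

By Eq. (4), $E[(L_n-p)^+]$ and $E[(p-U_n)^+]$ are therefore at most $(e_n-e_{n+1})/c$, which tends to zero. For any $t>\beta$ we have $E[(t-p)^+]>0$, so $L_n<t$ for all large $n$. In the same way, for any $t<1-\gamma$ we have $U_n>t$ for all large $n$. ■

It remains to consider beliefs that are neither bounded nor unbounded. The conclusion here is known in the detection literature [7], [11], and we include a proof for completeness.

*Proposition 5:* Assume that $0<p<1$ almost surely. In every equilibrium, asymptotic learning occurs if and only if $\beta=\gamma=0$.

*Proof:* By Proposition 2, and after relabeling the states if necessary, it suffices to rule out learning when $\beta=0<\gamma$. Let $v_n=1-Y_n$. By Eq. (5), agent $n+1$ repeats $x_n=0$ whenever

$$p\,v_n<(1-p)N_n. \tag{6}$$

Eq. (1) gives $v_n\le N_n$. So if $v_n>0$, then Eq. (6) holds for all $p<1/2$, and

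$$v_{n+1}\ge v_n\,P(p<1/2\mid a=1)=2v_n\,E\big[p\,\mathbf 1\{p<1/2\}\big]>0.$$

Since $v_0=1/2$, every $v_n$ is positive.

Under asymptotic learning, $v_n\to0$ and $N_n\to1$. Then $v_n<\gamma N_n$ for all large $n$, so Eq. (6) holds almost surely and $v_{n+1}\ge v_n$. A positive sequence that is eventually nondecreasing cannot tend to zero, which is a contradiction. ■

## VI. Conclusions

Conditioning on the private signal first expresses an agent's error as the expected minimum of two terms, the error of her signal and an affine function that describes her predecessor. Bounding this function from below on half of the unit interval gives learning under unbounded beliefs. Bounding it from above gives failure of learning under bounded beliefs.

When $\beta=\gamma$, the two bounds determine the limiting error within a factor of two in every equilibrium, and the symmetric equilibrium of Proposition 3 attains the upper one. We have not determined the best possible lower bound.
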